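# ESTIMATION WITH LOCAL RULES UNDER NORM LOSS: RADEMACHER TYPE AND COVER'S FACTOR OF TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A parameter $\theta$ in a separable Banach space $B$ is to be estimated from the $k$ nearest neighbors of an observation $X\in\mathbb R^d$, the loss being the norm of the error. We assume only that $X$ has a density and $E\|\theta\|<\infty$. One neighbor gives an asymptotic risk of at most $2R^*$, where $R^*$ is the Bayes risk. We show that averaging the medians of all half-samples of the neighbors gives at most $(1+Cr_k)R^*$, where $r_k$ is the largest Rademacher average of $k$ unit functionals and $C$ is absolute. For every $B$ and $k$ there is a nearby norm for which no rule using $k$ neighbors does better, apart from the constant.

Cover's factor 2 can be improved for every equivalent norm if and only if $B$ has nontrivial Rademacher type, and the best factor then tends to 1. For the usual norm of $\ell_q$, $1\le q<\infty$, the best factor exceeds 1 by the order of $k^{-1/2}$ when $q\le3$, and of $k^{-1/(q-1)}$ when $q\ge3$. The same argument determines, within absolute constants, the minimax excess risk for convex Lipschitz losses and independent samples on every bounded convex subset of $B$.

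## I. INTRODUCTION

### I.1 The Estimation Problem with Norm Loss

Let $B\ne\{0\}$ be a real separable Banach space with dual $B^*$. It may be $\mathbb R^p$ with any norm, or a space of curves or matrices. Let $(X,\theta),(X_1,\theta_1),\dots,(X_n,\theta_n)$ be independent and identically distributed in $\mathbb R^d\times B$. Throughout, $X$ has a density and $E\|\theta\|<\infty$. An estimate $\hat\theta$ formed from $X$ and the data has conditional risk

$$L_n=E\{\|\theta-\hat\theta\|\mid (X_1,\theta_1),\dots,(X_n,\theta_n)\}.$$

For a law $\mu$ on $B$ with a finite first moment, put

$$F_\mu(a)=\int\|y-a\|\,\mu(dy),\qquad R^*(\mu)=\inf_a F_\mu(a).$$

If $\mu_x$ is the law of $\theta$ given $X=x$, the Bayes risk is $R^*=ER^*(\mu_X)$.

Let $(X_{(i)},\theta_{(i)})$ be the data ordered by Euclidean distance from $X$. A rule is *$k$-local* if it uses only $X$ and the first $k$ of these pairs. It may be randomized and may depend on $n$.

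### I.2 Evaluation of Local Rules

A statistician who knows nothing about the distribution will ask what multiple of $R^*$ can be guaranteed with $k$ neighbors. Let $c_k=c_k(B)$ be the infimum of the numbers $c$ for which some $k$-local rule satisfies

$$\limsup_{n\to\infty}EL_n\le cR^*\tag{1.1}$$

for all the distributions of section I.1.

We will compare $c_k$ with a quantity that involves only linear functionals. Let $\epsilon_1,\epsilon_2,\dots$ be independent random signs. For a nonempty bounded convex set $K\subset B$, put $H(g)=\sup_{a\in K}g(a)$ for $g\in B^*$, and

$$r_k(K)=\sup_{\|g_1\|,\dots,\|g_k\|\le1}E\,H\Big(\frac1k\sum_{j=1}^k\epsilon_jg_j\Big).\tag{1.2}$$

When $K$ is the unit ball, $H$ is the dual norm and we write $r_k$. Zero functionals are allowed, so $k\,r_k(K)$ is nondecreasing in $k$. With $h=\lceil k/2\rceil$, a notation used throughout, this gives

$$r_h(K)\le2r_k(K),\qquad r_h\ge1/h.\tag{1.3}$$

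A space has *type* $b\in(1,2]$ if $E\|\sum\epsilon_jx_j\|^b\le C\sum\|x_j\|^b$ for some $C$ and all finite sequences. It has *nontrivial type* if this holds for some such $b$.

### I.3 Discussion of Results

Under continuity conditions, Cover [2] obtained the factor 2 for one neighbor and a metric loss, and the factor $1+1/k$ for $k$ neighbors and squared error. Penrod and Wagner [1] proved the corresponding statements for the conditional risk. Their metric result also stops at $k=1$, which leaves the question of what further neighbors are worth when the loss is a distance.

Some cases are understood. Gneiting [3] discusses the losses for which the factor 2 holds. For two classes the majority vote has factor $1+O(k^{-1/2})$, by Devroye [4]. A sample of size $k$ gives the same order for the Euclidean median [5]. Consistency for general metric losses is proved in [6], without a factor that is uniform over distributions.

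For a general norm, bounds free of the dimension come from mirror descent or uniformly convex regularization [7, 10]. For bounded problems in $\ell_q$, $q\ge2$, they have order $k^{-1/q}$. These methods require superreflexivity [8], which is strictly stronger than nontrivial type [11]. The standard lower bounds for convex losses involve only Rademacher averages [9]. The difference cannot be removed by plain empirical minimization, which can fail for convex Lipschitz losses even in Hilbert space [10].

Chapter II analyzes a rule which computes a median of each half-sample of the neighbors and averages the results. It gives

$$c_k\le1+8r_k\tag{1.4}$$

for every $B$ and $k$, with a corresponding bound on the conditional risk.

Chapter III shows that (1.4) has the right order once the norm is allowed to vary slightly. The supremum of $c_k-1$ over the norms between $\frac12\|\cdot\|$ and $2\|\cdot\|$ lies between two absolute multiples of $r_k$. We also obtain a dichotomy:

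i) If $B$ has nontrivial type, then $c_k\to1$ at a polynomial rate for every equivalent norm.

ii) Otherwise there is a single equivalent norm for which $c_k=2$ for every $k$.

The method is not confined to norms. Theorems 3 and 5 show that, with $k$ independent samples, the worst minimax excess risk over convex 1-Lipschitz losses on $K$ lies between $r_k(K)/10$ and $4r_k(K)$. Convex losses are therefore no harder than linear ones, within a constant, whatever the set and the norm.

Chapter IV finds the order of $c_k-1$ for the classical norms, with no change of norm.

| Parameter space | Order of $c_k-1$ |
|---|---|
| $\ell_q$, $1\le q\le3$ | $k^{-1/2}$ |
| $\ell_q$, $3\le q<\infty$ | $k^{-1/(q-1)}$ |
| $\mathbb R^p$ with the maximum norm | $\min(1,\sqrt{p/k})$ |

Averaging over subsamples is a form of Breiman's bagging [12]. Its stabilizing effect on vector-valued estimates is studied by Soloff, Barber and Willett [13]. Bounding a risk through its deleted estimate, and using random signs as a prior, are also standard. What appears to be new is that bagged empirical minimizers have a deleted estimate controlled by (1.2), with no uniform convexity.

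## II. ASYMPTOTIC PERFORMANCE OF THE HALF-SAMPLE RULE

### II.1 Preliminary Remarks

Fix $0\le\eta\le1$. An *$\eta$-median* is a symmetric Borel function $m:B^h\to B$ such that

$$\sum_{i=1}^h\|y_i-m(y_1,\dots,y_h)\|\le(1+\eta)\inf_a\sum_{i=1}^h\|y_i-a\|.\tag{2.1}$$

One exists for every $\eta>0$. If the $y_i$ are all equal, take their common value. Otherwise take the first member of a fixed dense sequence that satisfies (2.1). The tolerance is needed because the infimum may not be attained. By the triangle inequality, for every $a$,

$$\|m(y_1,\dots,y_h)-a\|\le\frac3h\sum_{i=1}^h\|y_i-a\|.\tag{2.2}$$

Write $m_A=m((y_i)_{i\in A})$ and define

$$\Phi(y_1,\dots,y_{2h-1})=\binom{2h-1}{h}^{-1}\sum_{A\subset\{1,\dots,2h-1\},\ |A|=h}m_A.\tag{2.3}$$

The *half-sample rule* is $\hat\theta=\Phi(\theta_{(1)},\dots,\theta_{(2h-1)})$. It is $k$-local, and for $k=1$ it is the nearest neighbor rule.

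### II.2 Arbitrary Norms

Let $N=2h$, and let $E_A$ denote the average over all $h$-element subsets $A$ of $\{1,\dots,N\}$.

**Lemma 1:** Let $g_1,\dots,g_N\in B^*$ have norm at most one, and put

$$\xi=\frac1h\Big(\sum_{i\in A}g_i-\sum_{i\notin A}g_i\Big).$$

Let the vectors $m_A\in B$ be arbitrary, and put $\hat y_i=E_A(m_A\mid i\notin A)$. Then:

(a) $E_A\,\frac1h\sum_{i\in A}g_i(m_A-\hat y_i)=E_A\,\xi(m_A)$.

(b) $E_A\xi=0$, and $\|E_A(\xi\mid i\in A)\|\le2/h$ for each $i$.

(c) $\xi$ is distributed as $\frac1h\sum_{j=1}^h\epsilon_j(g_{\pi(j)}-g_{\pi(h+j)})$, where $\pi$ is an independent uniform permutation. In particular $E_AH(\xi)\le2r_h(K)$.

**Proof:** Each index belongs to $A$ with probability one half. Hence

$$E_A\frac1h\sum_{i\in A}g_i(\hat y_i)=\frac1N\sum_{i=1}^Ng_i(\hat y_i)=E_A\frac1h\sum_{i\notin A}g_i(m_A),$$

which gives (a). Part (b) follows from symmetry and from

$$E_A(\xi\mid i\in A)=\frac1h\Big(g_i-\frac1{N-1}\sum_{j\ne i}g_j\Big).$$

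For (c), pair $\pi(j)$ with $\pi(h+j)$ and let $\epsilon_j$ decide which of the two enters $A$. The resulting set is uniformly distributed. The last assertion follows by conditioning on $\pi$ and using the subadditivity of $H$. ∎

The next lemma passes from independent samples to neighbors. We use three facts from [14, Lemmas 5.3, 5.4 and 11.1]. For integrable $f$ and fixed $j$,

$$\sum_{i=1}^jE|f(X_{(i)})|\le jC_dE|f(X)|,\qquad \sum_{i=1}^jE|f(X_{(i)})-f(X)|\to0.\tag{2.4}$$

Also, if $U(x,x')$ is the probability that $X$ lies in the closed ball with center $x$ passing through $x'$, then

$$P\{U(X,x')\le u\}\le C_du\quad\text{for all }x'\text{ and }u>0.\tag{2.5}$$

**Lemma 2:** Let $\Phi:B^j\to B$ be symmetric and Borel, with $\|\Phi(y)\|\le C\sum\|y_i\|$. Suppose that for every $\mu$ with a finite first moment, and independent $Y_i$ with law $\mu$,

$$EF_\mu(\Phi(Y_1,\dots,Y_j))\le cR^*(\mu).\tag{2.6}$$

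Then the rule $\Phi(\theta_{(1)},\dots,\theta_{(j)})$ satisfies $E(L_n-cR^*)^+\to0$.

**Proof:** We show that $\limsup EL_n\le cR^*$ and that $E|L_n-EL_n|\to0$.

Let $W$ be the Wasserstein distance of order one, so that $|F_\mu(a)-F_\nu(a)|\le W(\mu,\nu)$. Condition on $X$ and on its distance to $X_{(j+1)}$. The $j$ nearest pairs, taken in random order, are then independent draws from the distribution conditioned on the corresponding ball. Let $\nu$ be the law of their parameters. By (2.6), the conditional expected loss is at most

$$cR^*(\nu)+W(\nu,\mu_X)\le cR^*(\mu_X)+(1+c)W(\nu,\mu_X).$$

Since $W$ is convex in its first argument,

$$EL_n\le cR^*+\frac{1+c}{j}\sum_{i=1}^jE\,W(\mu_{X_{(i)}},\mu_X).\tag{2.7}$$

The laws with finite first moment form a separable space under $W$, and $E\|\theta\|<\infty$. So there is a measurable map $x\mapsto\mu'_x$ with finitely many values for which $EW(\mu_X,\mu'_X)$ is as small as we please. The first part of (2.4) bounds the cost of replacing $\mu$ by $\mu'$ in the sum in (2.7), uniformly in $n$. After the replacement the sum tends to zero, by the second part of (2.4) applied to indicators. Thus $\limsup EL_n\le cR^*$.

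Now let $L_n^T$ be the conditional risk with the loss truncated at $T$. Applying (2.4) to $f(x)=E\{(\|\theta\|-T)^+\mid X=x\}$ shows that the $\|\theta_{(i)}\|$, and hence the losses, are uniformly integrable. It therefore suffices to prove that $\operatorname{Var}L_n^T\to0$ for fixed $T$.

Let $p_i$ be the probability, given the data, that $X_i$ is among the $j$ nearest neighbors of $X$. Deleting the $i$th pair changes $L_n^T$ by at most $Tp_i$, and $\sum p_i=j$. The Efron–Stein inequality gives

$$\operatorname{Var}L_n^T\le T^2E\sum_ip_i^2\le T^2j\,E\max_ip_i.$$

If $X_i$ is among the $j$ nearest neighbors, then $U(X,X_i)\le u$ or $U(X,X_{(j)})>u$. Since $EU(X,X_{(j)})=j/(n+1)$, (2.5) and Markov's inequality give $E\max p_i\le C_du+j/(nu)$. Take $u=n^{-1/2}$. ∎

**Theorem 1:** If $X$ has a density and $E\|\theta\|<\infty$, then for each fixed $k$ the half-sample rule satisfies

$$E(L_n-cR^*)^+\to0,\qquad c=(1+\eta)\Big(1+2r_h+\frac2h\Big).$$

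In particular $P\{L_n-cR^*\ge\varepsilon\}\to0$ for every $\varepsilon>0$, and $c_k\le1+8r_k$.

**Proof:** Fix $y_1,\dots,y_N$ and $a$ in $B$, and put

$$S=\frac1N\sum_{i=1}^N\|y_i-a\|,\qquad S_A=\frac1h\sum_{i\in A}\|y_i-a\|.$$

The value of $\Phi$ on the points other than $y_i$ is $\hat y_i=E_A(m_A\mid i\notin A)$. We bound the deleted estimate

$$\hat L=\frac1N\sum_{i=1}^N\|y_i-\hat y_i\|.$$

Choose $g_i$ of norm one with $g_i(y_i-\hat y_i)=\|y_i-\hat y_i\|$. By Lemma 1(a) and $E_A\xi=0$,

$$\begin{aligned}
\hat L&=E_A\frac1h\sum_{i\in A}g_i(y_i-m_A)+E_A\,\xi(m_A-a)\\
&=E_A\frac1h\sum_{i\in A}(g_i-\xi)(y_i-m_A)+E_A\frac1h\sum_{i\in A}\xi(y_i-a).
\end{aligned}$$

The last term equals $\frac1N\sum_iE_A(\xi\mid i\in A)(y_i-a)$. Lemma 1(b) therefore gives

$$\hat L\le E_A\frac1h\sum_{i\in A}\|g_i-\xi\|\,\|y_i-m_A\|+\frac2hS.\tag{2.8}$$

By (2.1), the first term on the right is at most $(1+\eta)E_A\{(1+\|\xi\|)S_A\}$. Replacing $A$ by its complement leaves $\|\xi\|$ unchanged, and $S_A+S_{A^c}=2S$. Hence, by Lemma 1(c),

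$$E_A\{(1+\|\xi\|)S_A\}=(1+E_A\|\xi\|)S\le(1+2r_h)S.$$

We have shown that $\hat L\le cS$ for every choice of points.

Now let the points be independent with law $\mu$. Then $E\hat L=EF_\mu(\Phi(Y_1,\dots,Y_{N-1}))$ and $ES=F_\mu(a)$. Taking the infimum over $a$ gives (2.6). The growth condition of Lemma 2 follows from (2.2), so that lemma applies. The bound on $c_k$ follows from (1.3) on letting $\eta\to0$. ∎

### II.3 Uniformly Convex Norms

When the unit sphere is curved, the same rule can do better than Theorem 1 indicates. Suppose that for some $q\ge2$ and $\alpha>0$,

$$1-\Big\|\frac{u+v}2\Big\|\ge\alpha\|u-v\|^q\quad\text{whenever }\|u\|=\|v\|=1.\tag{2.9}$$

It is known that $B^*$ then has type $q'=q/(q-1)$ [15, section 1.e].

**Theorem 2:** Under (2.9), the convergence in Theorem 1 holds with

$$c=1+\eta+C\big(k^{-1/2}+k^{-1/(q-1)}\big),$$

where $C$ depends only on $B$.

**Proof:** In the preceding proof we may suppose that $g_i(u_i)=1$ for some unit vector $u_i$. For any unit vector $v$, (2.9) gives $g_i(v)\le1-2\alpha\|u_i-v\|^q$, and so

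$$(g_i-\xi)(v)\le1+|\xi(u_i)|+\|\xi\|\,\|u_i-v\|-2\alpha\|u_i-v\|^q.$$

By Young's inequality,

$$\|g_i-\xi\|\le1+D_i,\qquad D_i=|\xi(u_i)|+C\|\xi\|^{q'}.$$

Lemma 1(c) gives $E_A|\xi(u_i)|\le2h^{-1/2}$. Together with the type of $B^*$, it also gives $E_A\|\xi\|^{q'}\le Ch^{1-q'}=Ch^{-1/(q-1)}$.

By (2.2) and $S_A\le2S$, we have $\|y_i-m_A\|\le\|y_i-a\|+6S$. Substitution in (2.8) yields

$$\hat L\le\Big(1+\eta+\frac2h\Big)S+\frac1h\sum_{i=1}^N(\|y_i-a\|+6S)E_AD_i\le\Big(1+\eta+\frac2h+14\max_iE_AD_i\Big)S.$$

The proof is completed as before. ∎

### II.4 Convex Loss Functions

This section concerns independent samples. Let $\theta,\theta_1,\dots,\theta_k$ be independent and identically distributed in any measurable space, and let $K\subset B$ be nonempty, bounded and convex. Let $L(y,a)$ be measurable in $y$, and convex and 1-Lipschitz in $a\in K$. Assume $E|L(\theta,a)|<\infty$.

For $\eta>0$, let $m(y_1,\dots,y_h)$ be the first member of a dense sequence in $K$ that minimizes $\frac1h\sum L(y_i,a)$ to within $\eta$. Define $\Phi$ by (2.3).

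**Theorem 3:** The estimate $\hat a=\Phi(\theta_1,\dots,\theta_{2h-1})$ lies in $K$ and satisfies

$$EL(\theta,\hat a)-\inf_{a\in K}EL(\theta,a)\le2r_h(K)+\eta\le4r_k(K)+\eta.$$

**Proof:** Fix $y_1,\dots,y_N$, and define $\hat y_i\in K$ as in Lemma 1. The function $x\mapsto\inf_{a\in K}\{L(y_i,a)+\|x-a\|\}$ is a convex 1-Lipschitz extension of $L(y_i,\cdot)$ to $B$. Taking a subgradient, we obtain $g_i$ of norm at most one such that

$$L(y_i,\hat y_i)\le L(y_i,x)+g_i(x-\hat y_i)\quad\text{for all }x\in K.$$

Put $x=m_A$, and average over $i\in A$ and then over $A$. By Lemma 1, for every $a\in K$,

$$\frac1N\sum_{i=1}^NL(y_i,\hat y_i)\le E_A\frac1h\sum_{i\in A}L(y_i,m_A)+E_A\xi(m_A)\le\frac1N\sum_{i=1}^NL(y_i,a)+\eta+2r_h(K).$$

Now let the $y_i$ be independent copies of $\theta$ and take expectations. ∎

### II.5 Remarks

The averaging in (2.3) is what permits a linear bound. Each loss is linearized at the single point $\hat y_i$, so $g_i$ does not depend on $A$. However irregularly $m_A$ varies with $A$, it meets only a signed sum of fixed functionals.

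The rule involves exponentially many medians, and its computational cost is not studied here.

Lemma 2 with $\Phi(y_1)=y_1$, together with the triangle inequality, shows that $c_k\le2$ in every space.

## III. LIMITS ON THE PERFORMANCE OF ALL LOCAL RULES

### III.1 Motivation for Chapter III

We now ask whether another rule could make better use of $k$ neighbors. Take $X$ uniform on a cube and independent of $\theta$. The parameters of the neighbors are then $k$ independent copies of $\theta$, and the positions act only as randomization.

This gives the principle behind our lower bounds on $c_k$. Let $s$ be uniform on a finite set, and let $\mu_s$ be laws with $R^*(\mu_s)\le\rho$. Write $F_s=F_{\mu_s}$. Suppose that every randomized estimate $\hat a$ based on $k$ independent draws from $\mu_s$ satisfies $E\{F_s(\hat a)-R^*(\mu_s)\}\ge e>0$. Averaging (1.1) over $s$ shows that

$$c_k\ge1+e/\rho.\tag{3.1}$$

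### III.2 Lower Bounds in Terms of Rademacher Averages

Let $w_1,\dots,w_M\ge1/(2k)$ have sum one. Let $0<\delta\le1/2$, and put $\beta_i=\delta/\sqrt{kw_i}<1$. Draw $s$ uniformly from $\{-1,1\}^M$. Given $s$, we observe $k$ independent copies $(I_l,\tau_l)$ of a pair with

$$P\{I=i,\ \tau=\pm1\mid s\}=w_i(1\pm\beta_is_i)/2.\tag{3.2}$$

For $\psi_1,\dots,\psi_M\in B^*$, put

$$\Psi_s=E(\tau\psi_I\mid s)=\frac\delta{\sqrt k}\sum_{i=1}^M\sqrt{w_i}\,s_i\psi_i.$$

**Lemma 3:** If $\|\psi_i\|\le D$ for all $i$, then every randomized estimate $\hat a$ with values in $K$ satisfies

$$E\Psi_s(\hat a)\le\delta^2\{EH(\Psi_s)+2Dr_k(K)\}.$$

**Proof:** Let $V_i=\sum_l\tau_l1\{I_l=i\}$. The posterior mean of $s_i$ is $\tanh(V_i\operatorname{artanh}\beta_i)$. Since $\tanh$ is subadditive on $[0,\infty)$, this equals $\lambda_i\beta_iV_i$, where $\lambda_i\in[0,1]$ depends only on $|V_i|$. As $w_i\beta_i^2=\delta^2/k$,

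$$E\Psi_s(\hat a)\le\frac{\delta^2}kEH\Big(\sum_i\lambda_iV_i\psi_i\Big).$$

The law of $(V_1,\dots,V_M)$ is invariant under sign changes of the coordinates. Given all the $|V_i|$, the expectation on the right is therefore convex and even in each $\lambda_i$. It does not decrease when every $\lambda_i$ is replaced by 1. Finally,

$$\sum_iV_i\psi_i=k\Psi_s+\sum_{l=1}^k(\tau_l\psi_{I_l}-\Psi_s).$$

Given $s$, the terms of the last sum are independent and centered. By symmetrization, the expected value of $H$ at that sum is at most $2Dk\,r_k(K)$. Subadditivity of $H$ completes the proof. ∎

**Lemma 4:** There is an absolute constant $\kappa\in(0,1]$ with the following property. For every $B$ and $k$ there are a finite $M\le\dim B$, weights $w_i\ge1/(2k)$ with sum one, and functionals $g_i$ of norm at most one, such that

$$E\Big\|\sum_{i=1}^M\sqrt{w_i}\,\epsilon_ig_i\Big\|\ge\kappa\sqrt k\,r_k.$$

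**Proof:** If $\dim B\ge k$, take $M=k$, $w_i=1/k$, and functionals that nearly attain $r_k$.

Suppose that $\dim B=p<k$. Let $\Gamma_j$ be the maximum of $E\|\sum_{i\le j}\epsilon_iv_i\|$ over $v_i\in B^*$ with $\sum\|v_i\|^2=1$. Tomczak-Jaegermann [17] proved that the type 2 constant of a $p$-dimensional space is attained, within an absolute factor, on $p$ vectors. With Kahane's inequality this gives $C\Gamma_p\ge\Gamma_k\ge\sqrt k\,r_k$. Take $v_1,\dots,v_p$ attaining $\Gamma_p$, and put

$$w_i=\tfrac12\big(\|v_i\|^2+1/p\big),\qquad g_i=v_i/\sqrt{2w_i}.\qquad∎$$

**Theorem 4:** For every $B$, every $k$ and every $0<\gamma\le1/8$, there is a norm $\|\cdot\|_0$, which may depend on $k$, such that

$$(1-4\gamma)\|x\|\le\|x\|_0\le(1+\gamma)\|x\|$$

and

$$c_k(B,\|\cdot\|_0)\ge1+\frac{\kappa^2\gamma^4}{512}\,r_k.$$

Here $r_k$ refers to the original norm.

**Proof:** Take $M$, $w_i$ and $g_i$ from Lemma 4. By Auerbach's lemma and the Hahn–Banach theorem, there are unit vectors $x_1,\dots,x_M$ and unit functionals $x_i^*$ with $x_i^*(x_j)=1\{i=j\}$. Put $\psi_i=x_i^*\pm\gamma g_i$, using the same sign for all $i$. By the triangle inequality, one of the two signs gives

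$$E\|\Psi_s\|\ge\kappa\gamma\delta r_k.\tag{3.3}$$

Fix that sign, and define

$$\|x\|_0=\max\Big\{(1-4\gamma)\|x\|,\ \max_i|\psi_i(x)|\Big\}.$$

This norm satisfies the stated bounds. If $\|a\|\le\gamma$ and $j\ne i$, then

$$\psi_i(x_i-a)\ge1-3\gamma,\qquad(1-4\gamma)\|x_i-a\|\le1-3\gamma,\qquad|\psi_j(x_i-a)|\le3\gamma.$$

Hence $\|x_i-a\|_0=\psi_i(x_i-a)$ for such $a$.

Let $\mu_s$ be the law of $\tau x_I$ under (3.2), and measure the loss by $\|\cdot\|_0$. Put $\Lambda=\sum w_i\psi_i(x_i)\le9/8$. Then

$$F_s(a)\ge\Lambda-\Psi_s(a)\quad\text{for all }a,$$

with equality when $\|a\|\le\gamma$. In particular,

$$R^*(\mu_s)\le\Lambda-\gamma\|\Psi_s\|.$$

If $\|a\|>4$, then $F_s(a)\ge3/2>F_s(0)$ for every $s$. We may therefore assume that $\|\hat a\|\le4$. Lemma 3, with $D=2$ and $K$ the ball of radius 4, gives

$$EF_s(\hat a)\ge\Lambda-4\delta^2\big(E\|\Psi_s\|+4r_k\big).$$

Choose $\delta=\kappa\gamma^2/64$. Then $4\delta^2\le\gamma/2$, and by (3.3) the average excess risk is at least

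$$\frac\gamma2\,\kappa\gamma\delta r_k-16\delta^2r_k=\frac{\kappa^2\gamma^4}{256}\,r_k.$$

Apply (3.1) with $\rho=2$. ∎

A norm between $\frac12\|\cdot\|$ and $2\|\cdot\|$ changes $r_k$ by a factor of at most 4. Theorems 1 and 4 thus give the two-sided estimate announced in section I.3.

The converse to Theorem 3 is of a familiar kind [9], and follows at once from Lemma 3.

**Theorem 5:** For every $K$ and $k$ there is a 1-Lipschitz linear loss for which every $K$-valued estimate based on $k$ independent samples has, for some distribution, expected excess risk at least $r_k(K)/10$.

**Proof:** Put $r=r_k(K)$. Choose $\psi_1,\dots,\psi_k$ of norm at most one for which the expectation in (1.2) is $r'\ge0.95r$. Use (3.2) with $w_i=1/k$ and $\delta=1/5$, and let $L((i,\tau),a)=-\tau\psi_i(a)$. The risk of $a$ is $-\Psi_s(a)$, and $EH(\Psi_s)=\delta r'$. By Lemma 3, the average excess risk is at least $\delta r'-\delta^2(\delta r'+2r)\ge r/10$. ∎

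### III.3 The Factor Two

We use two classical facts, due to Giesy and Pisier; see [16, Chapter 13]. A space has nontrivial type if and only if its dual does. A space without nontrivial type contains arbitrarily long finite sequences of unit vectors $z_l$ such that

$$\Big\|\sum a_lz_l\Big\|\ge\frac12\sum|a_l|\quad\text{for all scalars }a_l.\tag{3.4}$$

**Theorem 6:** If $B$ has nontrivial type, there is an $\alpha>0$ such that $c_k=1+O(k^{-\alpha})$ for every equivalent norm. If it does not, there is an equivalent norm for which $c_k=2$ for all $k$.

**Proof:** In the first case $B^*$ has some type $b>1$. Then $r_k=O(k^{1/b-1})$ for every equivalent norm, and Theorem 1 applies.

Suppose that $B$ does not have nontrivial type. Neither does any closed subspace of finite codimension. Put $Z_1=B$, and proceed as follows for $t=2,3,\dots$, with $M=t^2$.

Inside $Z_{t-1}$ choose a family of unit vectors satisfying (3.4). Index it as $x_1,\dots,x_M$ together with one vector $y_S$ for each $t$-element set $S\subset\{1,\dots,M\}$. Call its span $G_t$, the $t$th block. Then choose a closed $Z_t\subset Z_{t-1}$ of finite codimension such that

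$$\|f\|\le2\|f+z\|\quad\text{for }f\in G_2+\dots+G_t,\ z\in Z_t.$$

This is Mazur's construction: intersect $Z_{t-1}$ with the kernels of finitely many unit functionals that norm $G_2+\dots+G_t$ within a factor 2. On the linear span $G$ of all the blocks, the projection onto each block then has norm at most 4.

For each block, define functionals $\phi_1,\dots,\phi_M$ on $G$ which vanish on the other blocks and satisfy

$$\phi_j(x_i)=2\cdot1\{i=j\}-\frac2M,\qquad\phi_j(y_S)=1\{j\in S\}-\frac1t.$$

Their sum is zero, and by (3.4) their norms are at most 16. Extend them to $B$ by the Hahn–Banach theorem, and subtract from each extension the average of the $M$ extensions. The values on $G$ are unchanged, the norms are at most 32, and now $\sum_j\phi_j=0$ on all of $B$. Put

$$\|x\|_0=\max\Big\{\tfrac12\|x\|,\ \sup|\phi_j(x)|\Big\},$$

the supremum being over the functionals of all the blocks. This is an equivalent norm.

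Fix $k$, and consider a block with $t>k$. Let $S$ be uniformly distributed, and let $\mu_S$ be uniform on $\{x_i:i\in S\}$. For $i\in S$,

$$\phi_j(x_i-y_S)=2\cdot1\{i=j\}-1\{j\in S\}+\frac1t-\frac2{t^2}.$$

The functionals of the other blocks vanish on this vector, and $\frac12\|x_i-y_S\|\le1$. Hence

$$\|x_i-y_S\|_0\le1+1/t\quad(i\in S),\tag{3.5}$$

and $R^*(\mu_S)\le1+1/t$.

Suppose that the $k$ draws show $u$ distinct indices. Given the draws, a new draw has each of these indices with probability $1/t$, and each other index with probability $(t-u)/(t(M-u))$. All these probabilities are at least $(1-k/t)/M$. Consequently every $a\in B$ has conditional expected loss at least

$$\Big(1-\frac kt\Big)\frac1M\sum_{j=1}^M\phi_j(x_j-a)=\Big(1-\frac kt\Big)\Big(2-\frac2M\Big).\tag{3.6}$$

Apply (3.1) and let $t\to\infty$. This gives $c_k\ge2$, and the reverse inequality was noted in section II.5. ∎

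### III.4 Remarks

The factor 2 in the metric theorem of [1] cannot be lowered, in that generality, by any fixed number of neighbors. The vectors $x_i$ and $y_S$ of all the blocks form a countable set of diameter at most 64 under $\|\cdot\|_0$. Identify this set with the integers, and put every other pair of distinct reals at distance 64. This is a bounded metric on $\mathbb R$ for which (3.5) and the lower bound (3.6) still hold.

Restrict the norm to one block and use its square as the loss. Then (3.5), (3.6) and Jensen's inequality force a factor arbitrarily near 4 when $t$ is large. So the factor $1+1/k$ for squared error does not extend to all norms on $\mathbb R^p$.

If $B$ does not have nontrivial type, (3.4) in $B^*$ gives $r_k\ge1/2$. By Theorems 3 and 5, convex 1-Lipschitz losses on the unit ball thus have uniformly vanishing minimax excess risk exactly when $B$ has nontrivial type. The corresponding condition for online regret is superreflexivity [8]. James's nonreflexive space of type 2 [11] separates the two.

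## IV. EXAMPLES

### IV.1 Remarks Concerning the Examples

In this chapter the norm is not changed. If $B'$ is the range of a projection of norm one on $B$, then $c_k(B)\ge c_k(B')$, because projecting an estimate cannot increase its distance from a point of $B'$. In particular $c_k(B)\ge c_k(\mathbb R)$. The coordinate vectors are denoted by $e_i$.

### IV.2 Example 1: The Maximum Norm

**Theorem 7:** Let $\omega=\min(1,\sqrt{p/k})$. Every norm on $\mathbb R^p$ has $c_k\le1+8\omega$. The maximum norm has $c_k\ge1+\omega/70$.

**Proof:** By John's theorem, the dual norm is within a factor $\sqrt p$ of a Euclidean norm. Hence $r_k\le\omega$, and Theorem 1 gives the first assertion.

For the maximum norm use (3.2) with $M=\min(p,k)$, $w_i=1/M$ and $\delta=1/20$. Let $\psi_i$ be the $i$th coordinate, and let $\mu_s$ be the law of $\tau e_I$. Then $\|\Psi_s\|=\delta\omega$ and $F_s(a)\ge1-\Psi_s(a)$, with equality for $\|a\|\le1/2$. Thus $R^*(\mu_s)\le1-\delta\omega/2$.

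An estimate of norm greater than 2 is worse than zero, so Lemma 3 applies with $D=1$ and $K$ the ball of radius 2. The average excess risk is at least

$$\delta\omega/2-2\delta^2(\delta+2)\omega\ge\omega/70.$$

Apply (3.1) with $\rho=1$. ∎

### IV.3 Example 2: The Spaces $\ell_q$

**Theorem 8:** Within factors depending only on $q$, $c_k(\ell_q)-1$ equals $k^{-1/2}$ for $1\le q\le3$, and $k^{-1/(q-1)}$ for $3\le q<\infty$.

**Proof:** For $1<q<\infty$, (2.9) holds with exponent $\max(2,q)$ [15, section 1.e]. Theorem 2 then gives the upper bounds.

For $q=1$, take the lower median in each coordinate, which satisfies (2.1) with $\eta=0$. Apply the inequality $\hat L\le cS$ from the proof of Theorem 1 to each real coordinate, where $r_h\le h^{-1/2}$, and sum. This gives (2.6) with $c=1+O(k^{-1/2})$, and Lemma 2 applies.

The lower bound of order $k^{-1/2}$ follows from section IV.1 and Theorem 7 with $p=1$. It remains to prove the other lower bound, for $q\ge3$.

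Let $M=Jk$, where the integer $J\ge4$ will depend only on $q$. Put $z=M^{-1/(q-1)}$, so that $Mz^q=z$. Let $s$ be uniform on $\{-1,1\}^M$, and let $\mu_s$ be uniform on $\{s_1e_1,\dots,s_Me_M\}$. For $a=\frac z2\sum s_ie_i$,

$$\|s_ie_i-a\|^q\le(1-z/2)^q+2^{-q}z\le1-z/4.$$

Hence $R^*(\mu_s)\le1-z/(4q)$.

Now condition on the $k$ draws, and let $a$ be the estimate. As before we may assume that $\|a\|\le2$. For an observed index, $\|s_ie_i-a\|\ge1-|a_i|$. For an unobserved index the sign is still uniform, and Minkowski's inequality in the plane gives

$$\tfrac12\big(\|e_i-a\|+\|e_i+a\|\big)\ge\big(1+\|a\|^q-|a_i|^q\big)^{1/q}\ge1+\kappa_q\big(\|a\|^q-|a_i|^q\big),$$

with $\kappa_q>0$ depending only on $q$. At least $M/2+1$ indices are unobserved. Summing, and applying Hölder's inequality to the observed indices, we find that the conditional risk is at least

$$1+\frac{\kappa_q}2\|a\|^q-\frac{k^{1/q'}}M\|a\|\ \ge\ 1-C_qkM^{-q'}=1-\frac{C_qz}J.$$

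Choose $J\ge8qC_q$. The average excess risk is then at least $z/(8q)$, and (3.1) completes the proof. ∎

## V. SUMMARY

When the loss is a norm, averaging half-sample medians of $k$ neighbors guarantees a multiple of the Bayes risk that exceeds 1 by at most a constant times the Rademacher average $r_k$. After a small change of the norm, no local rule achieves a better order. Nontrivial type is exactly the condition under which Cover's factor can be improved for all equivalent norms. The same rule has the best order for each $\ell_q$ norm and for the maximum norm, and its analogue is minimax, within a constant, for convex Lipschitz losses.

We have not given a criterion for an individual norm on a space without nontrivial type. Such a criterion must distinguish between equivalent norms, since on $\ell_1$ the usual norm has $c_k\to1$ while another has $c_k=2$ for every $k$.
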